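# Sharp Bounds on the Gain from Bayesian Model Averaging in High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian model averaging (BMA) is widely believed to predict better than a single selected model. We determine how large its frequentist advantage can be in regression. Suppose that there are $M$ models, each with a log-concave prior, and measure total squared error in units of the error variance. For every design, dimension, true mean and choice of prior model probabilities, the root risk of BMA is within $O(\sqrt{\log M})$ of that of one model drawn from the posterior, and within $O((\log M)^{3/2})$ of that of the highest probability model. Both orders are optimal. No model needs to be correct, and the errors may be dependent and heavy tailed. Under normal errors, BMA cannot improve the root risk of the best fixed model by more than $O(\sqrt{\log M})$. We give versions for unknown variance and for a future observation. In the principal component regression of Lee and Oh, the risk ratio of BMA and the median probability model tends to one uniformly over all parameters.

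*AMS 2000 subject classifications*: Primary 62C10; secondary 62J05

*Key words and phrases*: Bayesian model averaging; highest probability model; median probability model; log-concave prior; misspecification

## 1 Introduction

### 1.1 Motivation

Lee and Oh (2010) studied a climate prediction problem with 29 observations and 10,512 covariates. One of their two questions about priors was whether theory supports the superiority of BMA. For sparse regression on principal components, they stated a slightly faster rate for BMA than for the median probability model (MPM). Yet the two estimators were almost indistinguishable in their simulations, and the MPM had the smaller cross-validation error on their data. This raises a general question: how much can ever be gained by averaging with posterior weights?

The classical optimality of BMA [Madigan and Raftery (1994); Hoeting et al. (1999)] is an average over the prior, and does not compare risks at a given true mean. For finitely many parametric models, the posterior typically concentrates on one model as $n\to\infty$ [Berk (1966); Huggins and Miller (2023)]. On such grounds, Minka (2002), Clarke (2003) and Yao et al. (2018) argued that BMA does not really combine models. Le and Clarke (2022) give asymptotic comparisons in favor of averaging, and Mattei (2019) compares averaging and selection through upper bounds on their risks.

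Weights that need not be Bayesian can improve on selection [Juditsky, Rigollet and Tsybakov (2008); Peng and Yang (2022)]. Oracle inequalities such as those of Leung and Barron (2006) show that suitable averages are not much *worse* than the best model.

We need the opposite inequality, showing that BMA is not much *better*. It must hold when the models are large, numerous and wrong, and when the posterior does not concentrate on any of them. To our knowledge, no such inequality has been available.

### 1.2 Regression with Log-Concave Models

We observe
$$y=\mu+\sigma z,\tag{1}$$
where $\mu\in R^n$ is arbitrary. The statistician uses the likelihood $N(\theta,\sigma^2I_n)$ with a fixed $\sigma$. Model $m$ has prior probability $\pi_m>0$ and puts a prior $\Pi_m$ on the mean vector $\theta$. We assume the following.

**(L)** Each $\Pi_m$ is a probability measure with a log-concave density on some affine subspace. Point masses are allowed.

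**(E)** The true error $z$ has finite second moment and density $e^{-U}$, where $U\in C^2(R^n)$ and $\nabla^2U\preceq\kappa I_n$.

If $\theta=X\beta$ and the prior of $\beta$ is log-concave, then (L) holds for every $n\times q$ matrix $X$. This covers $g$-priors, normal and Laplace slabs, and uniform priors on convex sets. Gaussian process priors also satisfy (L).

Standard normal errors satisfy (E) with $\kappa=1$. The condition also holds, with $\kappa$ free of $n$, for independent logistic or Student errors of finite variance. It holds for any square integrable random vector plus independent $N(0,\kappa^{-1}I_n)$ noise. In particular, $\sigma^2$ need not be the true variance.

Let
$$p_m(y)=\int e^{-\|y-\theta\|^2/(2\sigma^2)}\,\Pi_m(d\theta),\qquad w_m(y)=\frac{\pi_mp_m(y)}{\sum_l\pi_lp_l(y)},$$
and let $\hat\mu_m$ be the posterior mean within model $m$. The risk of an estimator is
$$R(\hat\mu)=\mathrm E\|\hat\mu-\mu\|^2/\sigma^2,$$
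with expectation under (1). Unless stated otherwise, the number of models is $M$, with $2\le M<\infty$.

### 1.3 Methodologies and Main Results

We compare $\hat\mu^{BMA}=\sum_mw_m\hat\mu_m$ with three rules that report a single $\hat\mu_m$.

- The *posterior draw* uses a model $\tilde m$ sampled with probabilities $w_m(y)$.
- The *optimal predictive model* of Barbieri and Berger (2004) minimizes $\|\hat\mu_m-\hat\mu^{BMA}\|$.
- The *highest probability model* maximizes $w_m$.

The four risks are denoted by $R^{BMA}$, $R^D$, $R^{OPM}$ and $R^{HPM}$. Our main results are
$$0\le\sqrt{R^D}-\sqrt{R^{BMA}}\le C_\kappa(\log M)^{1/2},\qquad \big|\sqrt{R^{HPM}}-\sqrt{R^{BMA}}\big|\le C_\kappa(\log M)^{3/2}.$$
The first two rules have asymptotically the same risk as BMA whenever $R^{BMA}\gg\log M$. The third does whenever $R^{BMA}\gg(\log M)^3$. Neither threshold can be lowered.

The proof starts from Stein's identity for mixtures, as in George (1986) and Leung and Barron (2006), and uses the information bound on selection bias of Russo and Zou (2016). These tools suffice for the first inequality when the priors are point masses and the errors are normal. In general, the degrees of freedom of $\hat\mu_m$ are random, and their fluctuations must be controlled by the error of $\hat\mu_m$ alone. Lemma 2 provides this control and is the main new tool.

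Section 2 contains the main theorems and their sharpness. Section 3 treats unknown variance and future observations. Section 4 returns to principal components, and Section 5 contains the proofs.

## 2 Averaging and Selection

### 2.1 A Model Drawn from the Posterior

Let $\mathcal I$ be the mutual information between $y$ and $\tilde m$, with $y$ generated by (1). Always $\mathcal I\le\log M$. In Theorem 1, the index $m$ may also range over a general probability space. In that case, sums are integrals against the prior of $m$, and $w_m$ is the posterior density with respect to this prior.

**Theorem 1.** (a) Assume (L) and (E), and let $A=\sqrt{6\kappa+56}$. For every $\mu$,
$$0\le R^D-R^{BMA}\le A\sqrt{\mathcal I\,R^D}.\tag{2}$$
Consequently, $\sqrt{R^D}\le\sqrt{R^{BMA}}+A\sqrt{\mathcal I}$.

(b) If $z\sim N(0,I_n)$ and every $\Pi_m$ is normal, possibly degenerate, then (2) holds with $A=2$.

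**Corollary 1.** Assume (L) and (E), with $M$ models.

(a) $\mathrm E\|\hat\mu^{OPM}-\hat\mu^{BMA}\|^2/\sigma^2\le A\sqrt{\mathcal I\,R^{BMA}}+A^2\mathcal I$.

(b) If $z\sim N(0,I_n)$, then
$$\sqrt{R^{BMA}}\ge\min_m\sqrt{R(\hat\mu_m)}-10\sqrt{\mathcal I}.$$

**Remark 1.** These limits are specific to posterior weights. Take $\mu=0$, standard normal errors, and point masses at $M$ orthogonal vectors of length $d\sigma$. The equally weighted average has risk $d^2/M$, whereas $R^{BMA}\ge d^2-2d\sqrt{\log M}$.

**Remark 2.** The information can be much smaller than $\log M$. If the models are the $2^q$ subsets of the covariates and $\bar k$ is the expected size of $\tilde m$, subadditivity of entropy gives $\mathcal I\le\bar k\log(eq/\bar k)$.

**Remark 3.** Theorem 1 covers mixtures of $g$-priors, including the Zellner–Siow and hyper-$g$ priors. Take $m=(\gamma,g)$ and $\Pi_m=N(0,g\sigma^2P_\gamma)$, where $P_\gamma$ is one of $M$ projections. Given $\gamma$, the data enter the posterior of $g$ through $\exp\{gT/(2+2g)\}$, where $T=\|P_\gamma y\|^2/\sigma^2$. Replacing $T$ by $\lfloor T\rfloor$ changes that posterior density by a factor at most $e^{1/2}$. The entropy of $\lfloor T\rfloor$ is at most $1+\log(1+\mathrm ET)$. Therefore
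$$\mathcal I\le\log M+\log(1+\mathrm E\|y\|^2/\sigma^2)+3/2.$$
By Jensen's inequality, drawing only $\gamma$ and averaging over $g$ has risk between $R^{BMA}$ and $R^D$.

### 2.2 The Highest Probability Model

The highest probability model may carry posterior mass as small as $1/M$, so it requires a separate argument.

**Theorem 2.** Assume (L) and (E). There is a constant $C_\kappa$, depending only on $\kappa$, such that for every $\mu$ and every rule for breaking ties,
$$\big|\sqrt{R^{HPM}}-\sqrt{R^{BMA}}\big|\le C_\kappa(\log M)^{3/2}.$$

### 2.3 Sharpness

**Theorem 3.** Let $\mu=0$ and $z\sim N(0,I_n)$, where $n$ may depend on $M$. For each statement below, there are lists of at most $M$ normal priors, possibly degenerate, for which it holds as $M\to\infty$.

(a) $R^D-R^{BMA}=(2-o(1))\sqrt{R^D\log M}$, with $R^D>0$.

(b) $R^{BMA}\to0$, while every rule that selects one model has risk $(\log M)/4$.

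(c) Both $R^{BMA}$ and $R^{HPM}$ are of order $(\log M)^3$, and $\sqrt{R^{HPM}}-\sqrt{R^{BMA}}\ge c(\log M)^{3/2}$ for a universal $c>0$. The same is possible with BMA and HPM interchanged.

**Remark 4.** Condition (L) cannot be dropped, even for $M=2$. Let $\sigma=1$, $\mu=0$ and $z\sim N(0,I_n)$. Split the uniform prior on $\{-d,d\}^n$ into two models according to the sign of $\prod_i\theta_i$. The weights are $(1\pm s)/2$ with $s=\prod_i\tanh(dz_i)$. By (3) below, for large $d$,
$$R^D-R^{BMA}\ge\mathrm E\|\nabla s\|^2=nd^2\,\mathrm E\,\mathrm{sech}^4(dz_1)\,\{\mathrm E\tanh^2(dz_1)\}^{n-1}\ge \frac{nd}2\ge\frac12\sqrt{nR^D}.$$

## 3 Unknown Variance and Future Observations

In applications, BMA is usually carried out with conjugate priors and an unknown variance.

**Theorem 4.** Suppose that model $m$ has prior $\theta\mid\sigma^2\sim N(0,\sigma^2\Gamma_m)$ with $\mathrm{rank}(\Gamma_m)\le n/4$, and that $\sigma^2$ has prior density $1/\sigma^2$. Let $y\sim N(\mu,\sigma_0^2I_n)$ with $\|\mu\|^2\le\rho n\sigma_0^2$, and measure risk in units of $\sigma_0^2$. Then
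$$0\le\sqrt{R^D}-\sqrt{R^{BMA}}\le C_\rho\sqrt{\log M}.$$

Next, let $y_i=f(x_i)+\sigma z_i$ for $i\le n+1$, with $\sigma$ known. The $x_i$ are i.i.d. from any distribution on $\mathcal X\subset R^q$. The $z_i$ are standard normal, independent of each other and of the $x_i$. Let $R^D_{new}$ and $R^{BMA}_{new}$ be the mean squared errors, in units of $\sigma^2$, for predicting $f(x_{n+1})$ from the first $n$ observations.

**Theorem 5.** Suppose that each model puts a fixed log-concave prior on $\beta\in R^q$, and that $|x^T\beta-f(x)|\le b\sigma$ for all $x\in\mathcal X$ and all $\beta$ in its support. Then, for every $q$,
$$0\le R^D_{new}-R^{BMA}_{new}\le C_b\sqrt{\frac{\log M}{n}}.$$

## 4 PCA Regression with Covariate Selection

For very sparse signals the risk may be no larger than $\mathcal I$. Theorem 3(b) shows that general equivalence fails in this range. It does hold in the setting of Lee and Oh (2010), where the principal component coefficients satisfy $t\sim N(\eta,\sigma^2I_p/n)$ and, independently,
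$$\eta_i\sim\pi_0\delta_0+(1-\pi_0)N(0,\sigma^2/\alpha).$$
Here the MPM, the optimal predictive model and the highest probability model coincide almost surely.

**Theorem 6.** Fix $\alpha>0$, and let $\pi_0=\pi_{0,n}\in(0,1)$ be bounded away from zero. As $n\to\infty$,
$$\sup_{p\le n}\ \sup_{\eta\in R^p}\left|\frac{R^{BMA}}{R^{MPM}}-1\right|\to0.$$

**Remark 5.** No sparsity is assumed. Theorem 6 explains the near equality in the simulations of Lee and Oh.

The faster rate stated for BMA in their Theorem 4(a) is incorrect: the powers of $c$ in their Lemma 6(b) and (c) should be $1$ and $3$. Indeed, take $p=n$, $\eta=0$ and $\pi_0$ fixed. The number of coordinates retained by the MPM is binomial with mean of order $\sqrt{n/\log n}$. Each has inclusion probability above $1/2$, and so contributes at least $c(\log n)/n$ to $\|\hat\eta^{BMA}\|^2$. With probability tending to one, this loss is therefore at least $c'(\log n)^{1/2}/\sqrt n$, which exceeds the stated order $(\log n)^{3/8}/\sqrt n$.

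## 5 Proofs of Main Results

By rescaling, take $\sigma=1$, and regard all quantities as functions of $z=y-\mu$. Write
$$h_m=\hat\mu_m-\mu,\qquad\bar h=\sum_mw_mh_m,\qquad S=R^D,\qquad R=R^{BMA}.$$

Both risks are finite. Indeed, with $p=\sum\pi_mp_m$, Jensen's inequality gives
$$\mathrm E(\|\theta-y\|^2\mid y)\le2\log\mathrm E(e^{\|\theta-y\|^2/2}\mid y)=-2\log p(y)=O(1+\|y\|^2).$$
Since $\nabla\log p_m=h_m-z$, we have $\nabla w_m=w_m(h_m-\bar h)$. Hence, for arbitrary priors,
$$S-R=\mathrm E\sum_mw_m\|h_m-\bar h\|^2=\mathrm E\sum_m\frac{\|\nabla w_m\|^2}{w_m}=\mathrm E\sum_m\langle\nabla w_m,h_m\rangle.\tag{3}$$

For a vector field $F$, define $\delta F=\langle\nabla U,F\rangle-\mathrm{div}F$. Integration by parts gives
$$\mathrm E(a\,\delta F)=\mathrm E\langle\nabla a,F\rangle\tag{4}$$
when $aF$ is compactly supported. Let $0\le\zeta_k\le1$ be smooth, compactly supported cutoffs with $\zeta_k\to1$ and $\sup\|\nabla\zeta_k\|\to0$. Applying (4) to $\zeta_ka$ extends it to the case where $a\|F\|$, $a\,\delta F$ and $\langle\nabla a,F\rangle$ are integrable.

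Taking $a=\zeta_k^2$ and $F=\nabla U$ gives
$$\mathrm E\zeta_k^2\|\nabla U\|^2\le\kappa n+\tfrac12\mathrm E\zeta_k^2\|\nabla U\|^2+2\mathrm E\|\nabla\zeta_k\|^2,$$
so $\mathrm E\|\nabla U\|^2<\infty$.

### 5.1 Proofs of Theorem 1 and Corollary 1

In the next three lemmas we fix one model and omit its index. Let $\xi=\theta-\hat\mu$ under its posterior. Differentiation under the integral gives
$$\nabla h=V:=\mathrm E(\xi\xi^T\mid y),\qquad\partial_kV_{ij}=T_{ijk}:=\mathrm E(\xi_i\xi_j\xi_k\mid y).$$
Write $T(B,u)=\sum T_{ijk}B_{ij}u_k$, and let $\|\cdot\|_F^2$ denote the sum of squared entries. Estimates of the following type are used in stochastic localization; see Chen (2021).

**Lemma 1.** We have $0\preceq V\preceq I_n$ and $\|T\|_F^2\le12\|V\|_F^2$. For symmetric $B$, $|T(B,u)|\le2\|B\|_F\|u\|$. In particular, $h$ is 1-Lipschitz and $\|V\|_F$ is 2-Lipschitz.

*Proof.* On its affine support, the posterior density is $e^{-\|\theta\|^2/2}$ times a log-concave function. The inequality of Brascamp and Lieb (1976) therefore gives $\mathrm{Var}(f\mid y)\le\mathrm E(\|\nabla f\|^2\mid y)$. Linear $f$ gives $V\preceq I_n$. Quadratic $f$ and the Cauchy–Schwarz inequality give
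$$T(B,u)^2=\mathrm{Cov}(\xi^TB\xi,u^T\xi\mid y)^2\le4\,\mathrm{tr}(BVB)\,u^TVu.\tag{5}$$
This proves the bound on $T(B,u)$.

Now choose coordinates in which $V$ is diagonal, with entries $v_1\le\dots\le v_n$. Apply (5) with $u$ the $k$th unit vector and $B_{ij}=T_{ijk}1(i,j\le k)$. We obtain $\|B\|_F^4\le4v_k^2\|B\|_F^2$, that is, $\sum_{i,j\le k}T_{ijk}^2\le4v_k^2$. A largest index of a triple occupies one of three positions, so $\|T\|_F^2\le12\sum_kv_k^2$. □

The next lemma is a weighted reverse Poincaré inequality. It bounds the derivative of the estimator by its error.

**Lemma 2.** For every locally Lipschitz $\chi$ with $\mathrm E\chi^2<\infty$,
$$\mathrm E\chi^2\|V\|_F^2\le(\kappa+13)\,\mathrm E\chi^2\|h\|^2+4\,\mathrm E\|\nabla\chi\|^2.$$

*Proof.* By multiplication by $\zeta_k$, mollification and Fatou's lemma, it suffices to consider smooth $\chi$ with compact support. Put
$$Q=\mathrm E\chi^2\|V\|_F^2,\qquad G=\mathrm E\chi^2\|h\|^2,\qquad N=\mathrm E\|\nabla\chi\|^2.$$
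For smooth, compactly supported $F$, two integrations by parts give the classical identity
$$\mathrm E(\delta F)^2=\mathrm E\langle F,\nabla\delta F\rangle=\mathrm E\Big[F^T(\nabla^2U)F+\sum_{j,k}\partial_kF_j\,\partial_jF_k\Big].$$
See Bellec and Zhang (2021) for its statistical uses.

Apply it to $F^{(i)}=\chi\nabla h^{(i)}$, where $h^{(i)}$ is the $i$th coordinate of $h$. Since $\partial_kF^{(i)}_j=\chi T_{ijk}+V_{ij}\partial_k\chi$, Lemma 1 yields
$$\begin{aligned}\sum_i\mathrm E(\delta F^{(i)})^2&\le\kappa Q+\mathrm E\big[\chi^2\|T\|_F^2+2\chi T(V,\nabla\chi)+\|V\nabla\chi\|^2\big]\\&\le(\kappa+12)Q+4\sqrt{QN}+N\\&\le\big(\sqrt{(\kappa+12)Q}+\sqrt N\big)^2.\end{aligned}$$
On the other hand, (4) gives
$$\sum_i\mathrm E\big[\chi h^{(i)}\,\delta F^{(i)}\big]=Q+\mathrm E\chi\langle h,V\nabla\chi\rangle.$$
By the Cauchy–Schwarz inequality,
$$Q\le\sqrt{(\kappa+12)GQ}+2\sqrt{GN}\le\frac Q2+\frac{\kappa+12}2G+\frac G2+2N.$$
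Rearranging proves the lemma. □

The change of variables in part (a) below is standard in Gaussian analysis [Ramer (1974)].

**Lemma 3.** (a) For $0<t\le1/2$,
$$\mathrm E\exp\Big\{t\,\delta h-\frac{\kappa t^2}2\|h\|^2-t^2\|V\|_F^2\Big\}\le1.$$

(b) If $z\sim N(0,I_n)$ and $h=Bz+a$ with $B$ symmetric and nonnegative definite, then $\mathrm E\exp\{t\,\delta h-t^2\|h\|^2\}\le1$ for all $t>0$.

*Proof.* (a) The map $z\mapsto z-th(z)$ is injective and has positive Jacobian determinant. Thus
$$\int e^{-U(z-th(z))}\det(I_n-tV(z))\,dz\le1.$$
Now use $U(z-th)\le U(z)-t\langle\nabla U,h\rangle+\kappa t^2\|h\|^2/2$, and $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$.

(b) After diagonalizing $B$, it suffices to take $n=1$. Put $x=tB\ge0$ and $D=1-2x+2x^2$. The expectation equals $D^{-1/2}\exp\{-x-t^2a^2/(2D)\}$, and $D\ge e^{-2x}$. □

*Proof of Theorem 1.* Since $S$ and $\mathrm E\|\nabla U\|^2$ are finite, (4) applies to $a=w_m$ and $F=h_m$ for almost every $m$. By (3),
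$$S-R=\mathrm E\sum_mw_m\,\delta h_m.\tag{6}$$
Apply Lemma 2 with $\chi=\sqrt{w_m}$ and sum over $m$. Using (3) again,
$$\mathrm E\sum_mw_m\|V_m\|_F^2\le(\kappa+13)S+(S-R)\le(\kappa+14)S.\tag{7}$$

Let $W_m$ be the exponent in Lemma 3(a). Under the product of the marginal laws of $z$ and $\tilde m$, the expectation of $e^{W_{\tilde m}}$ is at most one. The variational inequality for relative entropy therefore gives $\mathrm E\sum_mw_mW_m\le\mathcal I$. With (6) and (7), this implies
$$t(S-R)\le\mathcal I+t^2A^2S/4,\qquad0<t\le1/2.$$
The cases $S=0$ and $\mathcal I\in\{0,\infty\}$ are immediate. Otherwise, put $t=2A^{-1}\sqrt{\mathcal I/S}$. If $t\le1/2$, we obtain (2). If $t>1/2$, the right side of (2) exceeds $S$, so (2) again holds. Dividing by $\sqrt S+\sqrt R$ gives the bound on root risks.

For (b), normal priors have affine posterior means. Lemma 3(b) then gives $t(S-R)\le\mathcal I+t^2S$ for every $t>0$, and we optimize over $t$. □

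*Proof of Corollary 1.* Part (a) follows from $\min_m\|h_m-\bar h\|^2\le\sum_mw_m\|h_m-\bar h\|^2$, (3) and Theorem 1.

For (b), let $P_m$ be the law of $z$ given $\tilde m=m$, and let $K_m$ be its relative entropy with respect to $N(0,I_n)$. Then $\mathrm EK_{\tilde m}=\mathcal I$. By Talagrand (1996), the quadratic Wasserstein distance from $P_m$ to $N(0,I_n)$ is at most $\sqrt{2K_m}$. As $h_m$ is 1-Lipschitz,
$$\sqrt{R(\hat\mu_m)}\le\Big(\int\|h_m\|^2dP_m\Big)^{1/2}+\sqrt{2K_m}.$$
Minkowski's inequality under the law of $\tilde m$ gives $\min_m\sqrt{R(\hat\mu_m)}\le\sqrt S+\sqrt{2\mathcal I}$. Apply Theorem 1 and note that $\sqrt{62}+\sqrt2<10$. □

### 5.2 Proof of Theorem 2

Put $L=\log M$. Constants in this subsection depend only on $\kappa$. We first need a bound for weights that may be discontinuous.

**Lemma 4.** Let $(v_m(z))$ be any measurable probability vector, and let $S_v=\mathrm E\sum_mv_m\|h_m\|^2$. Then
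$$\mathrm E\sum_mv_m(\delta h_m)_+\le C\sqrt L\,\big(\sqrt{S_v}+L\big).$$

*Proof.* Let $K=\sqrt{\kappa+13}$ and $\psi_m=\|V_m\|_F-K\|h_m\|$. This function is $(2+K)$-Lipschitz. If $\psi_m\ge u\ge0$, then $\|V_m\|_F^2-K^2\|h_m\|^2\ge u^2$. Lemma 2 with $\chi=\min\{(\psi_m-u)_+,1\}$ therefore gives
$$u^2P(\psi_m>u+1)\le4(2+K)^2P(\psi_m>u).$$
Iterating from $u=3(2+K)$, we get $P(\psi_m>u)\le C2^{-u}$. A union bound gives $\mathrm E\max_m(\psi_m)_+^2\le CL^2$. Hence
$$\mathrm E\sum_mv_m\|V_m\|_F^2\le C(S_v+L^2).$$
The exponents $W_m$ of Lemma 3(a) satisfy $\mathrm E\max_m(W_m)_+\le\log(1+M)\le2L$, by Jensen's inequality. It follows that
$$t\,\mathrm E\sum_mv_m(\delta h_m)_+\le2L+Ct^2(S_v+L^2).$$
Take $t=\frac13\sqrt{L/(S_v+L^2)}$, which is at most $1/2$. □

*Proof of Theorem 2.* Let $\varphi_m=\log(\pi_mp_m)+\|z\|^2/2$, so that $\nabla\varphi_m=h_m$. For $a\ge1$, define
$$\Phi_a=\frac1a\log\sum_me^{a\varphi_m},\qquad w_m^{(a)}=e^{a(\varphi_m-\Phi_a)},\qquad H_a=\nabla\Phi_a=\sum_mw_m^{(a)}h_m.$$
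Then $H_1=\bar h$, and $D=\Phi_1-\Phi_a$ takes values in $[0,L]$. Also,
$$\delta H_a=\sum_mw_m^{(a)}\delta h_m-a\sum_mw_m^{(a)}\|h_m-H_a\|^2\le\sum_mw_m^{(a)}(\delta h_m)_+.\tag{8}$$
The $h_m$ have linear growth, so (4) applies. It gives $\mathrm E\,\delta H_a=0$ and
$$R-\mathrm E\|H_a\|^2=\mathrm E\langle\nabla D,H_1+H_a\rangle=\mathrm E\big[D(\delta H_1+\delta H_a)\big].$$
If $\mathrm EY=0$ and $0\le D\le L$, then $|\mathrm E(DY)|\le L\,\mathrm EY_+$. By (8) and Lemma 4,
$$\big|R-\mathrm E\|H_a\|^2\big|\le CL^{3/2}\big(\sqrt S+\sqrt{S_{w^{(a)}}}+L\big).$$

Almost everywhere on $\{\varphi_m=\varphi_l\}$, the gradients $h_m$ and $h_l$ agree. Thus tied models give the same estimate almost surely. By dominated convergence, both $\mathrm E\|H_a\|^2$ and $S_{w^{(a)}}$ tend to $R^{HPM}$ as $a\to\infty$. Bounding $\sqrt S$ by Theorem 1, we obtain
$$|R-R^{HPM}|\le CL^{3/2}\big(\sqrt R+\sqrt{R^{HPM}}+L\big).$$
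If $\sqrt R+\sqrt{R^{HPM}}\ge L$, divide by this sum. Otherwise the two root risks differ by at most $L\le CL^{3/2}$. □

### 5.3 Proof of Theorem 3

Let $e_j$ be the $j$th unit vector. The examples in (b) and (c) are versions of the random energy model of Derrida (1981).

(a) Let $n=kM$, and let $P_m$ project onto the $m$th block of $k$ coordinates. Give equal probabilities to the priors $N(0,P_m)$. Then $h_m=P_mz/2$ and $w_m\propto e^{Y_m/4}$, where the $Y_m=\|P_mz\|^2$ are independent $\chi^2_k$ variables. We have
$$\max_mY_m-4\log M\le\sum_mw_mY_m\le\max_mY_m.$$
By (6), $S-R=\frac12\mathrm E\sum_mw_m(Y_m-k)$. Also $S=\frac14\mathrm E\sum_mw_mY_m\sim k/4$ as $k\to\infty$. The central limit theorem and uniform integrability give
$$(S-R)/\sqrt S\to\sqrt2\,\mathrm E\max_{m\le M}Z_m,$$
where the $Z_m$ are independent standard normal. This limit is asymptotic to $2\sqrt{\log M}$. Choose $k$ sufficiently large for each $M$.

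(b) Give equal probabilities to the point masses at $de_m$, $m\le M$, with $d^2=(\log M)/4$. Every model has loss $d^2$. If $\bar z$ is the average of $z_2,\dots,z_M$, the inequality of arithmetic and geometric means gives $w_1\le e^{d(z_1-\bar z)}/(M-1)$. Thus
$$R=d^2M\,\mathrm Ew_1^2\le\frac{d^2M}{(M-1)^2}e^{2d^2M/(M-1)}\to0.$$

(c) Let $K$ be the largest integer with $K^5+K\le M$, and put $n=2K$ and $\ell=\log K$. By the Gumbel limit for normal maxima, there are numbers $a_K$ and a constant $c_0$ with the following property. With probability at least $0.9$, both $\max_{j\le K}z_j$ and $\max_{j>K}z_j$ lie within $c_0/\sqrt\ell$ of $a_K$. Call this event $\mathcal E$.

Put $d=\ell^{3/2}/(8c_0)$, and let $(d_1,d_2)$ be $(d,2d)$ or $(2d,d)$. The first group of models consists of the point masses at $d_1e_j$, $j\le K$, each listed $K^4$ times. The second consists of the point masses at $d_2e_j$, $j>K$, each listed once. Choose the prior probabilities so that the posterior probabilities in the two groups are proportional to
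$$K^{-4}e^{d_1(z_j-a_K)}\quad\text{and}\quad K^{-2}e^{d_2(z_j-a_K)}.$$

On $\mathcal E$, the largest exponential factor in each group lies in $[K^{-1/4},K^{1/4}]$. Hence the highest probability model belongs to the second group, while the total posterior probability of that group is at most $K^{-1/2}$. Consequently,
$$|R^{HPM}-d_2^2|\le0.3d^2,\qquad|S-d_1^2|\le(0.3+o(1))d^2.$$
Theorem 1 gives $R=S-o(d^2)$. The root risks of BMA and HPM therefore differ by at least $d/2$ for large $M$. The two choices of $(d_1,d_2)$ give the two signs. □

### 5.4 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* By scale equivariance take $\sigma_0=1$. Constants depend only on $\rho$. Put $B_m=\Gamma_m(I_n+\Gamma_m)^{-1}$. Then $\hat\mu_m=B_my$, and $w_m$ is proportional to a constant depending on $m$ times $D_m^{-n/2}$, where
$$D_m=y^T(I_n-B_m)y=D_0-\langle y,h_m\rangle,\qquad D_0=\langle y,z\rangle.$$
The first equality in (3) still holds. With $\lambda_m=n/D_m$ and $u_m=-\lambda_m(y-\hat\mu_m)$, we now have $\nabla w_m=w_m(u_m-\bar u)$, where $\bar u=\sum_mw_mu_m$.

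Since $S\le Cn$, we may assume that $n$ is large and that $\log M\le c_1n$ for a small constant $c_1$. Let $P_{ml}$ project onto the orthogonal complement of the sum of the ranges of $\Gamma_m$ and $\Gamma_l$. Its rank is at least $n/2$. Normal and chi-square tail bounds and a union bound show that
$$\mathcal E=\big\{\|z\|\le2\sqrt n,\ D_0\ge n/2,\ \min_{m,l}\|P_{ml}y\|\ge\sqrt n/2\big\}$$
has probability at least $1-e^{-cn}$.

Let $\chi=(1-\mathrm{dist}(z,\mathcal E))_+$. On the support of $\chi$, we have $\|y\|\le C\sqrt n$ and $\|P_{ml}y\|\ge c\sqrt n$. Since $\|P_{mm}y\|^2\le D_m\le\|y\|^2$, we also have there
$$c\le\lambda_m\le C,\qquad\|\nabla\lambda_m\|\le C/\sqrt n,\qquad|\lambda_m-\lambda_0|\le C\|h_m\|/\sqrt n.$$
The first two bounds hold for $\lambda_0=n/D_0$ as well.

Because $P_{ml}(u_m-u_l)=(\lambda_l-\lambda_m)P_{ml}y$, we get $\sqrt n\,|\lambda_m-\lambda_l|\le C\|u_m-u_l\|$ on this support. The identity
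$$\lambda_m(h_m-h_l)=u_m-u_l+(\lambda_m-\lambda_l)(y-\hat\mu_l)$$
then gives $\|h_m-h_l\|\le C\|u_m-u_l\|$.

Define $F_m=u_m+\lambda_0z=\lambda_mh_m+(\lambda_0-\lambda_m)z$. The contributions of $\mathcal E^c$ and of $\nabla\chi$ below are $O(1)$, by the bound on $P(\mathcal E^c)$. Hence, by (4),
$$S-R\le C+C\,\mathrm E\chi\sum_m\langle\nabla w_m,F_m\rangle\le C'+C\,\mathrm E\chi\sum_mw_m\,\delta F_m,$$
where we used $\sum_m\langle\nabla w_m,F_m\rangle=\sum_mw_m\|u_m-\bar u\|^2$. On the support of $\chi$,
$$\delta F_m=\lambda_m\,\delta h_m+(\lambda_0-\lambda_m)(\|z\|^2-n)+O(1).$$
By the Cauchy–Schwarz inequality, the second term contributes at most $C\sqrt S$. For the first, Lemma 3(b) gives
$$t\,\mathrm E\sum_mw_m(\delta h_m)_+\le\log(M+1)+t^2S\quad\text{for all }t>0.$$
Therefore $S-R\le C(\sqrt{S\log M}+1)$. If $S\ge1$, divide by $\sqrt S$. Otherwise the conclusion is immediate. □

*Proof of Theorem 5.* Condition on $x_1,\dots,x_{n+1}$ and $y_1,\dots,y_n$, and write $t=z_{n+1}$. Let $w_m^0$ be the weights based on $n$ observations. Let $\nu_m$ be the corresponding posterior law of $x_{n+1}^T\beta-f(x_{n+1})$ in model $m$, with mean $a_m$. Put $a=\sum_mw_m^0a_m$. The conditional gain from averaging is $\sum_mw_m^0(a_m-a)^2$.

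Define
$$\ell_m(t)=\int e^{tu-u^2/2}\nu_m(du),\qquad\ell=\sum_mw_m^0\ell_m.$$
The weights based on $n+1$ observations are $w_m(t)=w_m^0\ell_m(t)/\ell(t)$. Let $\mathrm E_t$ denote expectation over $t$, and put $c_m=\mathrm E_t\sqrt{w_m}$. Since $\mathrm E_t\ell_m=1$ and $\mathrm E_t(t\ell_m)=a_m$,
$$w_m^0(a_m-a)=\mathrm E_t\big[(t-a)\,\ell\,(\sqrt{w_m}+c_m)(\sqrt{w_m}-c_m)\big].$$
The $\nu_m$ are supported on $[-b,b]$, so $\ell\le e^{b|t|}$ and $w_m\le w_m^0e^{2b|t|+b^2/2}$. The Cauchy–Schwarz and Gaussian Poincaré inequalities give
$$w_m^0(a_m-a)^2\le C_b\,\mathrm{Var}_t\sqrt{w_m}\le C_b\,\mathrm E_t\frac{(\partial_tw_m)^2}{w_m}.$$
Sum over $m$ and remove the conditioning. The $n+1$ observations are exchangeable, so
$$R^D_{new}-R^{BMA}_{new}\le\frac{C_b}{n+1}\,\mathrm E\sum_m\frac{\|\nabla w_m\|^2}{w_m}.$$
Apply (3) and Theorem 1 conditionally on the design, with $S\le(n+1)b^2$. The last expectation is at most $8b\sqrt{(n+1)\log M}$. □

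### 5.5 Proof of Theorem 6

Both risks are sums over coordinates. It suffices to compare them uniformly for one observation $x\sim N(\theta,1)$, and by symmetry we take $\theta\ge0$. The estimators are $bxw(x)$ and $bxJ(x)$, where
$$b=\frac n{n+\alpha},\qquad w(x)=\frac1{1+e^{-b(x^2-\tau^2)/2}},\qquad J(x)=1(|x|>\tau),$$
and
$$\tau^2=\frac2b\log\Big(\frac{\pi_0}{1-\pi_0}\sqrt{1+n/\alpha}\Big).$$
Thus $b\to1$ and $\tau\to\infty$. Denote the two risks by $r_B(\theta)$ and $r_M(\theta)$, and the standard normal density by $\phi$.

*The case $\theta=0$.* Substituting $u=(x^2-\tau^2)/2$, each risk equals
$$2b^2\phi(\tau)\int_{-\tau^2/2}^\infty\sqrt{\tau^2+2u}\;\psi(u)e^{-u}\,du,$$
where $\psi(u)=(1+e^{-bu})^{-2}$ for BMA and $\psi(u)=1(u>0)$ for the MPM. For $b\ge3/4$, both satisfy $\psi(u)e^{-u}\le e^{-|u|/2}$. Moreover,
$$\int_{-\infty}^\infty\frac{e^{-u}}{(1+e^{-u})^2}\,du=1=\int_0^\infty e^{-u}\,du.$$
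Dominated convergence gives $r_B(0)\sim r_M(0)\sim2\tau\phi(\tau)$.

*The case $0\le\theta\le\tau^{-2}$.* Let $s$ be either estimator and $r$ its risk. Since $s$ is odd,
$$|\mathrm E_\theta s|\le\mathrm E_0|s\sinh(\theta x)|\le C\theta\sqrt{r(0)},\qquad\mathrm E_\theta s^2=e^{-\theta^2/2}\mathrm E_0[s^2\cosh(\theta x)].$$
On $|x|\le2\tau$, $\cosh(\theta x)\to1$ uniformly. The region $|x|>2\tau$ contributes $o(\tau\phi(\tau))$, because $|s|\le|x|$. Hence $r(\theta)=(1+o(1))(\theta^2+r(0))$ uniformly, and the ratio of risks tends to one.

*The case $\theta>\tau^{-2}$.* By the triangle inequality in $L_2$, it suffices to show that
$$\Delta:=\mathrm E_\theta[x^2(w-J)^2]=o(r_M(\theta))$$
uniformly. The loss of the MPM is at least $\min\{\theta^2,(bx-\theta)^2\}$, so $r_M(\theta)\ge c\tau^{-4}$. Since $|w-J|\le e^{-b|x^2-\tau^2|/2}$, for large $n$ we have
$$\Delta\le4\tau^2P_\theta\big(\big||x|-\tau\big|\le\tau^{-1/2}\big)+3\tau e^{-\sqrt\tau/2}.$$
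The second term is $o(\tau^{-4})$. So is the first if $|\theta-\tau|\ge\tau^{1/4}$.

If $|\theta-\tau|<\tau^{1/4}$, the first term is at most $C\tau^{3/2}\phi(\theta-\tau)$, while
$$r_M(\theta)\ge\theta^2P_\theta(\tau-\tau^{-1/4}\le x\le\tau)\ge c\tau^{7/4}\phi(\theta-\tau).$$
Their ratio is $O(\tau^{-1/4})$, which proves the theorem. □
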